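\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Brownian Limit of the Optimal Control Problem of Scalar Fully Coupled FBSDEs Driven by Sub-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper asks whether the optimal cost of a fully coupled forward-backward stochastic differential equation driven by sub-diffusion tends to its Brownian counterpart when the random clock tends to the identity. The systems are scalar, with Lipschitz monotone coefficients, a compact control domain and a diffusion coefficient $\sigma(z)$. In the natural filtration, where the backward equation contains an orthogonal martingale, the limit is decided by the number of traps and not by their length. Suppose the mass of the L\'evy measure tends to $\lambda\in[0,\infty]$, the measures being atomless if $0<\lambda<\infty$. Then the limit is a Brownian problem with an extra independent signal: a marked Poisson process of rate $\lambda$, or a second Brownian motion if $\lambda=\infty$. The Brownian optimal cost is recovered for all data if and only if the mass tends to zero or $\liminf_{|z|\to\infty}|\sigma(z)/z|=0$. It is always recovered if the clock is known in advance. State constraints with a tolerance are also treated. A non-convex cash management problem is solved in closed form, and its limits for different $\lambda$ are all distinct.

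\section{Introduction}

Nonlinear {\it backward stochastic differential equations} (BSDEs) go back to Pardoux and Peng \cite{PP1990}. El Karoui and Huang \cite{EH1997} studied them in general filtrations, where the solution contains a martingale orthogonal to the driving noise. Hu and Peng \cite{HP1995} and Peng and Wu \cite{PW1999} solved fully coupled {\it forward-backward stochastic differential equations} (FBSDEs) under monotonicity conditions, and Ma, Wu, Zhang and Zhang \cite{MWZZ2015} gave a unified treatment of the scalar case. For the maximum principle of such systems, see Hu, Ji and Xue \cite{HJX2018} and the references there.

A sub-diffusion is a process $X_t=B_{L_t}$, where $B$ is a Brownian motion and $L$ is the inverse of an independent subordinator with L\'evy measure $\nu$. Each jump of the subordinator produces a {\it trap}, an interval on which $X$ is constant. Zhang and Chen proposed this process as a model of bear markets, and studied the maximum principle \cite{ZC-SMP} and fully coupled FBSDEs \cite{ZC-FBSDE}. Hao, Shi and Zhang \cite{HSZ2025} considered controlled fully coupled FBSDEs driven by $X$, with a non-convex control domain, state constraints and an application to cash management.

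These papers rely on a martingale representation theorem in the natural filtration of $X$. Zhang and Chen have since corrected it, and their recent works \cite{ZC-general,ZC-MF} use a filtration in which the whole clock is known at time $0$. If the clock is revealed over time, as in \cite{HSZ2025}, an orthogonal martingale $N$ is needed. We therefore consider
\begin{equation}\label{system}
\left\{\begin{aligned}
dx(t)&=b(t,x(t),y(t),v(t))dt+\sigma(z(t))dX_t,\\
-dy(t)&=f(t,x(t),y(t),v(t))dt-z(t)dX_t-dN(t),\\
x(0)&=x_0,\quad y(T)=\phi(x(T)),
\end{aligned}\right.
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(v)=\E\left[\int_0^Tg(t,x(t),y(t),v(t))dt+h(x(T))+\gamma(y(0))\right].
\end{equation}

Suppose that the bear markets fade, in the sense that $L_t\to t$. Does the optimal cost converge to the optimal cost $V_0$ of the Brownian problem? There are good reasons to expect so. For forward systems, \cite[Remark 2.3(iv)]{ZC-SMP} presents the theory as stable when $\nu\to0$. For BSDEs with convergent data, Briand, Delyon and M\'emin \cite{BDM2002} proved that the orthogonal martingale vanishes when the noise tends to a Brownian motion. For controlled forward diffusions, extra independent randomness does not change the optimal cost under standard assumptions \cite{ENJ1987}. Orthogonal martingales do occur in existence theorems for optimal controls of FBSDEs \cite{BLRT2010}, but we know of no work on the limit of the optimal cost of \eqref{system}.

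In this paper we identify this limit, and it need not be $V_0$. We assume that the system is scalar, Lipschitz and monotone, H\"older continuous in time, and that the control domain is compact (Assumption \ref{ass}). Let $V_\lambda$ be the optimal cost of the Brownian problem in the filtration enlarged by an independent Poisson process of rate $\lambda$ with uniform marks, or by a second Brownian motion if $\lambda=\infty$. Such a signal enters no coefficient; economists call it a sunspot \cite{CS1983}. When the clock is revealed over time and tends to the identity, we prove the following.

i) If $\nu(0,\infty)\to\lambda\in[0,\infty]$, and $\nu$ is atomless in case $0<\lambda<\infty$, the optimal cost tends to $V_\lambda$. In particular, for $\alpha$-stable subordinators with $\alpha\uparrow1$ the limit is $V_\infty$.

ii) For a given $\sigma$, the limit is $V_0$ for all choices of the other data if and only if $\nu(0,\infty)\to0$ or $\liminf_{|z|\to\infty}|\sigma(z)/z|=0$. Strong monotonicity in $z$, which is imposed in \cite{HSZ2025}, excludes the second alternative.

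When the clock is known in advance, the limit is always $V_0$. The reason for the difference is simple. News carried by $X$ moves $y$ by $z\,dX$ and forces $x$ to move by $\sigma(z)dX$. News carried by the clock moves $y$ alone, and even a very short trap is such news.

Section 2 states the problem and proves estimates that are uniform in the clock. Section 3 identifies the limit, and Section 4 proves the criterion ii). Section 5 deals with state constraints. Section 6 solves a cash management problem explicitly, and Section 7 concludes.

\section{Problem statement and preliminaries}

\subsection{Sub-diffusion and its filtrations}

Fix $T>0$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\|\cdot\|=\|\cdot\|_2$. All filtrations satisfy the usual conditions, and $\mathbb F^Y=(\cF^Y_t)$ is the one generated by a process $Y$.

Let $B$ be a standard Brownian motion, and let $S$ be an independent subordinator with drift $\kappa\geqslant0$ and L\'evy measure $\nu$. Put $\lambda=\nu(0,\infty)$. We assume $\kappa>0$ or $\lambda=\infty$, so that $S$ is strictly increasing. Given a wake-up time $a\geqslant0$, define
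\[
L_t=\inf\{r\geqslant0:a+S_r>t\},\qquad X_t=B_{L_t},\qquad \varrho=\Big\|\sup_{t\leqslant T}|L_t-t|\Big\|.
\]
Thus our $L_t$ is the process denoted by $L_{(t-a)^+}$ in \cite{HSZ2025}. It is continuous, and $\{L_t>r\}=\{a+S_r<t\}$.

If $\Phi$ is the Laplace exponent of $S$, then $\PP(L_T>r)\leqslant e^{T-r\Phi(1)}$, so $\varrho<\infty$. By this bound and the monotonicity of $L$, a sequence of clocks has $\varrho_n\to0$ whenever $a_n\to0$ and $\Phi_n(\theta)\to\theta$ for all $\theta>0$. Examples are $\Phi_n(\theta)=\theta^{\alpha_n}$ with $\alpha_n\uparrow1$, and $\kappa_n=1$, $\nu_n=\nu/n$.

We consider two settings, each with a filtration $\mathbb H$ for $B$ and a filtration $\mathbb G$ for $X$.

\smallskip
{\bf (N)} {\it The clock is revealed over time.} Here $\mathbb H=\mathbb F^B\vee\mathbb F^S$, and $\mathbb G$ is any filtration with $\cF^X_t\subset\cG_t\subset\cH_{L_t}$. This covers both filtrations of \cite{HSZ2025}: that of $X$, and that of $X$ and the overshoot $a+S_{L_t}-t$.

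{\bf (A)} {\it The clock is known in advance}, as in \cite{ZC-general,ZC-MF}. Here $\cH_r=\cF^B_r\vee\sigma(L_s:s\leqslant T)$ and $\cG_t=\cH_{L_t}$.
\smallskip

In both settings $B$ is an $\mathbb H$-Brownian motion, each $L_t$ with $t\leqslant T$ is an $\mathbb H$-stopping time, and $X$ is a $\mathbb G$-martingale with $\langle X\rangle=L$. Moreover,
\begin{equation}\label{filt}
\cG_0=\cH_0,\qquad \cG_t\subset\cH_{L_t},\qquad D\cap\{L_t>r\}\in\cG_t\quad\text{for }D\in\cH_r.
\end{equation}
In (N), the last property holds because, on $\{L_t>r\}$, the values $S_u$ and $B_u=X_{a+S_u}$ for $u\leqslant r$ can be read from $(X_s,\langle X\rangle_s)_{s\leqslant t}$.

Since $S$ a.s.\ does not jump at a prescribed time, the only possible atom of the law of $(S_u)_{u\leqslant r}$ is the path without jumps, of mass $e^{-\lambda r}$. It follows that, in (N),
\begin{equation}\label{coin}
\text{if $\lambda=\infty$, $a=0$ and $t>0$, some $D\in\cG_t\cap\sigma(S)$ has $\PP(D)=1/2$.}
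\end{equation}
Indeed, take $r>0$ with $\PP(S_r<t)>1/2$, choose $D\subset\{S_r<t\}$ in the atomless $\sigma$-field $\cF^S_r$, and use \eqref{filt}.

The {\it integrand} of $\xi\in L^2(\cG_T)$ with respect to $(\mathbb G,X)$ is the predictable process $z$ for which $\int_0^Tz\,dX$ is the orthogonal projection of $\xi$ onto the square-integrable stochastic integrals. Integrands with respect to $(\mathbb H,B)$ are defined in the same way on $[0,\infty)$. Part i) of the next lemma is the usual change of time (cf.\ \cite{Kob2011}).

\begin{mylem}\label{timechange}
i) If $H$ is $\mathbb H$-predictable and $\E\int_0^{L_T}H^2dr<\infty$, then $H(L_t)$ is $\mathbb G$-predictable and $\int_0^TH(L_t)dX_t=\int_0^{L_T}H\,dB$.

ii) Let $\xi\in L^2(\cG_T)$ have integrand $Z$ with respect to $(\mathbb H,B)$. Then $Z$ vanishes after $L_T$, and $Z(L_t)$ is the integrand of $\xi$ with respect to $(\mathbb G,X)$. If $\xi$ is $\sigma(S)$-measurable, then $Z=0$.
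\end{mylem}
\begin{proof}
Let $H=1_D1_{(r,\infty)}$ with $D\in\cH_r$. Then $H(L_t)$ is left-continuous, it is adapted by \eqref{filt}, and both integrals equal $1_D(B_{L_T}-B_{r\wedge L_T})$. The case $H=1_D$ with $D\in\cH_0$ is clear. The monotone class theorem and the identity $\int_0^TH(L_t)^2dL_t=\int_0^{L_T}H^2dr$ give i).

For $D\in\cG_s$ and $s<t$, the variable $1_D(X_t-X_s)$ is the $B$-integral of $1_D1_{(L_s,L_t]}$. So the $X$-integrals form a subspace of the $B$-integrals. As $\xi$ is $\cH_{L_T}$-measurable, its projection on the larger space is $\int_0^{L_T}Z\,dB$, and by i) this lies in the smaller space. The last assertion holds because $B$ remains a Brownian motion when $\sigma(S)$ is added to $\cH_0$.
\end{proof}

\subsection{Existence, uniqueness and uniform estimates}

We shall compare \eqref{system} under several noises and filtrations.

\begin{mydef}
A {\rm basis} $(\mathbb G,X)$ is a filtration on $[0,T]$ together with a continuous martingale $X$ such that $X_0=0$ and $A:=\langle X\rangle$ satisfies $\|A_T\|<\infty$. We write $\E_t=\E[\,\cdot\,|\cG_t]$. A {\rm control} is a measurable adapted process with values in $U$. A {\rm solution} of \eqref{system} consists of adapted c\`adl\`ag processes $x,y$, a predictable process $z$, and a martingale $N$ with $N(0)=0$ and $\langle N,X\rangle=0$, which satisfy \eqref{system} and
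\[
\E\Big[\sup_{t\leqslant T}(x(t)^2+y(t)^2)+\int_0^Tz^2dA+N(T)^2\Big]<\infty.
\]
\end{mydef}

The following assumption is in force throughout. We let the cost take values in $\R^k$, so that constraints can be treated at the same time.

\begin{assumption}\label{ass}
i) $U\subset\R$ is non-empty and compact. The functions $b,f,\sigma,\phi$ are real-valued and $g,h,\gamma$ are $\R^k$-valued. All are deterministic, continuous, and $K$-Lipschitz in $(x,y,z)$. The function $\psi:=(b,f,g)$ satisfies
\[
|\psi(t,x,y,v)-\psi(s,x,y,v)|\leqslant K|t-s|^{1/2}(1+|x|+|y|).
\]

ii) $b$ is non-increasing in $y$, $f$ is non-decreasing in $x$, $\sigma$ is non-increasing, and $\phi$ is non-decreasing.
\end{assumption}

Condition ii) is weaker than the monotonicity condition of \cite{HSZ2025}. That condition also explains why $\sigma$ does not depend on $(x,y)$ here. For a system without $dL$-terms, it requires
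\[
(\sigma(x_1,y_1,z_1)-\sigma(x_2,y_2,z_2))(z_1-z_2)\leqslant0
\]
even if its constant is replaced by zero. Letting $z_1\to z_2$ from both sides shows that $\sigma$ is independent of $(x,y)$.

Below, $C$ denotes constants that depend only on $T$, $x_0$, the data in Assumption \ref{ass}, and an upper bound for $\|A_T\|$. In the limit theorems this bound is $T+1$.

By a {\it perturbed} system we mean \eqref{system} with $b+b_0(t)$, $f+f_0(t)$, $\sigma+\sigma_0(t)$ and $\phi+\phi_0$ in place of $b,f,\sigma,\phi$. Here $b_0,f_0\in L^2(dt\,d\PP)$ are adapted, $\sigma_0\in L^2(dA\,d\PP)$ is predictable, and $\phi_0\in L^2(\cG_T)$. The next lemma adapts the continuation method of \cite{HP1995,PW1999} and the scalar linearization of \cite{MWZZ2015}.

\begin{mylem}\label{wellposed}
On every basis and for every control, \eqref{system} has a unique solution. Let $\tau\leqslant T$ be a stopping time. Consider solutions on $[\tau,T]$ of two perturbed systems with the same control and arbitrary initial values, and denote differences by hats. Then
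\begin{equation}\label{stab}
\begin{aligned}
&\E_\tau\Big[\sup_{\tau\leqslant t\leqslant T}(\hat x^2+\hat y^2)+\int_\tau^T\hat z^2dA+|\hat N(T)-\hat N(\tau)|^2\Big]\\
&\qquad\leqslant C\,\E_\tau\Big[\hat x(\tau)^2+\hat\phi_0^2+\int_\tau^T(\hat b_0^2+\hat f_0^2)dt+\int_\tau^T\hat\sigma_0^2dA\Big],
\end{aligned}
\end{equation}
where $C$ depends only on $K$ and $T$.
\end{mylem}
\begin{proof}
Using difference quotients, write
\[
\begin{aligned}
d\hat x&=(b_1\hat x-b_2\hat y+\hat b_0)dt+(\hat\sigma_0-\sigma_1\hat z)dX,\\
-d\hat y&=(f_1\hat x+f_2\hat y+\hat f_0)dt-\hat z\,dX-d\hat N,\qquad \hat y(T)=\phi_1\hat x(T)+\hat\phi_0,
\end{aligned}
\]
with $|b_1|,|f_2|\leqslant K$ and $b_2,\sigma_1,f_1,\phi_1\in[0,K]$. Fix $D\in\cG_\tau$. Let $I$ and $I_0$ be the expectations over $D$ of the left and right brackets in \eqref{stab}. With $\Gamma(t)=\exp\int_\tau^t(f_2-b_1)ds$, It\^o's formula gives
\[
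d(\Gamma\hat x\hat y)=\Gamma(\hat y\hat b_0-\hat x\hat f_0-b_2\hat y^2-f_1\hat x^2)dt+\Gamma(\hat z\hat\sigma_0-\sigma_1\hat z^2)dA+dM,
\]
where $M$ is a martingale by the Burkholder--Davis--Gundy inequality. Hence
\[
Q:=\E\,1_D\Big[\phi_1\hat x(T)^2+\int_\tau^T(b_2\hat y^2+f_1\hat x^2)dt+\int_\tau^T\sigma_1\hat z^2dA\Big]\leqslant C\sqrt{II_0}.
\]
Now regard $b_2\hat y$, $\sigma_1\hat z$, $f_1\hat x$ and $\phi_1\hat x(T)$ as source terms of two decoupled linear equations. Their squared norms on $D$ are at most $KQ$. The inequalities of Doob and Gronwall give $I\leqslant C(Q+I_0)$. Thus $I\leqslant CI_0$, which proves \eqref{stab} and uniqueness.

The same constant works for the coefficients $\theta(b,f,\sigma,\phi)$ with $\theta\in[0,1]$. For $\theta=0$, every perturbed system is solved by the Kunita--Watanabe decomposition. Suppose every perturbed system is solvable for some $\theta$. Freeze the arguments of $\theta'(b,f,\sigma,\phi)$ and add it to the perturbation. By \eqref{stab}, this defines a contraction when $\theta'$ is below a threshold independent of $\theta$. Its fixed point solves the system for $\theta+\theta'$, and finitely many steps reach $\theta=1$.
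\end{proof}

For $\xi\in L^2(\cG_T)$ with integrand $z$, define
\[
\Sigma\xi=\int_0^T\sigma(z)dX.
\]
The map $\Sigma$ is $K$-Lipschitz on $L^2(\cG_T)$. Given a control $v$ and its solution, put
\[
\xi=\phi(x(T))+\int_0^Tf(t,x,y,v)dt,\qquad\chi=\Sigma\xi,\qquad\Theta=1+\sup_t|x(t)|+\sup_t|y(t)|.
\]
Then
\begin{equation}\label{static}
x(t)=x_0+\int_0^tb(s,x,y,v)ds+\E_t\chi,\qquad y(t)=\E_t\xi-\int_0^tf(s,x,y,v)ds.
\end{equation}
So the basis enters only through the operators $\E_t$ and $\Sigma$.

\begin{mylem}\label{bounds}
There is $p>2$, with the same dependence as $C$, such that for all controls $v,v'$ and all $\eps\in(0,T)$,
\begin{gather}
\|\Theta\|_p+\|\xi\|_p+\|\chi\|_p\leqslant C,\label{Lp}\\
\|\xi-\E_{T-\eps}\xi\|^2+\|\chi-\E_{T-\eps}\chi\|^2\leqslant C\big(\eps+\E[A_T-A_{T-\eps}]\big),\label{layer}\\
|J(v')-J(v)|^2\leqslant C\,\E\int_0^T|\psi(t,x,y,v')-\psi(t,x,y,v)|^2dt.\label{cont}
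\end{gather}
Here $x,y,\xi,\chi,\Theta$ belong to $v$.
\end{mylem}
\begin{proof}
The zero quadruple solves a system with bounded perturbations, so \eqref{stab} gives
\begin{equation}\label{cond}
\E_\tau\sup_{t\geqslant\tau}(x(t)^2+y(t)^2)\leqslant C\big(1+x(\tau)^2+\E_\tau A_T\big).
\end{equation}
In particular $x^*:=\sup_t|x(t)|$ satisfies $\|x^*\|\leqslant C$. We now use Gehring's argument \cite{Geh1973}. Taking $\tau=\inf\{t:|x(t)|\geqslant\ell\}\wedge T$ in \eqref{cond}, we get
\[
\E[(x^*)^2;x^*\geqslant\ell]\leqslant C_1\ell^2\PP(x^*\geqslant\ell)+C_1\E[1+A_T;x^*\geqslant\ell],\qquad\ell>0,
\]
with $C_1\geqslant1$. Put $\delta=1/C_1$ and integrate against $\delta\ell^{\delta-1}d\ell$ on $(0,m)$:
\[
\E[(x^*)^2(x^*\wedge m)^\delta]\leqslant\tfrac12\E[(x^*\wedge m)^{2+\delta}]+C_1\|1+A_T\|\,\|(x^*)^\delta\|.
\]
Absorb the first term on the right and let $m\to\infty$. This gives $\|x^*\|_p\leqslant C$ for $p=2+\delta\leqslant3$. By \eqref{cond}, $y(t)^2\leqslant C(1+(x^*)^2+\E_tA_T)$, so Doob's inequality bounds $\|\Theta\|_p$. Since $|\xi|+|\chi|\leqslant C\Theta$ by \eqref{static}, we obtain \eqref{Lp}.

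On $[T-\eps,T]$, compare the solution with the constant quadruple $(x(T-\eps),\phi(x(T-\eps)),0,0)$. The latter solves a perturbed system with $\phi_0=0$, $\sigma_0=-\sigma(0)$ and $|b_0|+|f_0|\leqslant C\Theta$. So \eqref{stab} bounds $\E[\int_{T-\eps}^Tz^2dA+|N(T)-N(T-\eps)|^2]$ by the right side of \eqref{layer}, and \eqref{layer} follows.

Finally, the solution for $v$ solves the system for $v'$ perturbed by the differences of the coefficients. Then \eqref{stab} gives \eqref{cont}.
\end{proof}

\subsection{The control problem and its candidate limits}

Define the set of attainable costs
\[
\cR(\mathbb G,X)=\text{the closure in $\R^k$ of }\{J(v):v\text{ is a control}\}.
\]
By \eqref{Lp}, it is compact and lies in a ball of radius $C$. For $k=1$, the optimal cost is $V(\mathbb G,X)=\min\cR(\mathbb G,X)$. We write $d_H$ for the Hausdorff distance; it dominates the difference of optimal costs.

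For a real L\'evy process $Y$ independent of $B$, put $\cR[Y]=\cR(\mathbb F^B\vee\mathbb F^Y,B)$. This set depends only on the law of $Y$. For $\lambda\in[0,\infty)$, let $Y^\lambda$ be a compound Poisson process of rate $\lambda$ with jumps uniform on $(0,1)$. Let $Y^\infty=W$ be a Brownian motion. Set
\[
\cR_\lambda=\cR[Y^\lambda],\qquad\text{and, if $k=1$,}\qquad V_\lambda=\min\cR_\lambda.
\]
Thus $V_0$ is the optimal cost of the classical Brownian problem, in which $N=0$.

\section{Limit of the control problem for FBSDEs driven by sub-diffusion}

We begin with a lemma that transfers a control from one basis to another. Let $(\mathbb G,X)$ and $(\mathbb G',X')$ be bases on the same probability space, and mark the objects of the second by primes. Let $\mathfrak m$ be Lebesgue measure on $[0,T]$ plus unit masses at $0$ and $T$, and put
\[
[\zeta]^2=\int\|\E_t\zeta-\E'_t\zeta\|^2\,\mathfrak m(dt),\qquad\zeta\in L^2.
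\]

\begin{mylem}\label{transfer}
Let $v$ be a control on the first basis, with associated $x,y,\xi,\chi$, and let $v'$ be a control on the second. Then $|J'(v')-J(v)|\leqslant Ce$, where
\[
e=[\xi]+[\chi]+\|\Sigma'\E'_T\xi-\chi\|+\|\Psi\|,\qquad
\Psi=\sup_{t\leqslant T}\Big|\int_0^t\big(\psi(s,x,y,v')-\psi(s,x,y,v)\big)ds\Big|.
\]
\end{mylem}
\begin{proof}
Put $\chi'=\Sigma'\E'_T\xi$ and solve, path by path,
\[
\bar x(t)=x_0+\int_0^tb(s,\bar x,\bar y,v')ds+\E'_t\chi',\qquad
\bar y(t)=\E'_t\xi-\int_0^tf(s,\bar x,\bar y,v')ds.
\]
Let $r(t)=|\E'_t\chi'-\E_t\chi|+|\E'_t\xi-\E_t\xi|$ and $\Delta=|\bar x-x|+|\bar y-y|$. By \eqref{static} and Gronwall's inequality,
\[
\Delta(t)\leqslant r(t)+C\Psi+C\int_0^Tr(s)ds,\qquad\text{so}\qquad\int\|\Delta(t)\|^2\,\mathfrak m(dt)\leqslant Ce^2.
\]
Hence the expression \eqref{cost}, evaluated at $(\bar x,\bar y,v')$, is within $Ce$ of $J(v)$.

Together with the Kunita--Watanabe decomposition of $\E'_T\xi$, the pair $(\bar x,\bar y)$ solves the system for $v'$ on the second basis, perturbed only by $\phi_0=\bar y(T)-\phi(\bar x(T))$. Since $\|\phi_0\|\leqslant C\|\Delta(T)\|\leqslant Ce$, estimate \eqref{stab} shows that the same expression is within $Ce$ of $J'(v')$.
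\end{proof}

The next result removes the time change, uniformly over all controls. The subordinator survives only in the filtration.

\begin{mypro}\label{reduction}
There are $C,\eta>0$, independent of $a$, $S$ and $\mathbb G$, such that in both settings {\rm(N)} and {\rm(A)},
\[
d_H\big(\cR(\mathbb G,X),\cR(\mathbb H,B)\big)\leqslant C\varrho^\eta\qquad\text{whenever }\varrho\leqslant1.
\]
\end{mypro}
\begin{proof}
Let $0<\eps<\min(1,T/2)$ with $\varrho\leqslant\eps^2$, and put $\delta=\eps^{1-2/p}\in[\eps,1]$. We show that the distance is at most $C\sqrt\delta$. Since both sets are bounded, this gives the result with $\eta=\frac14-\frac1{2p}$.

Take the two bases in either order, and mark the second by primes. Let $v$ be a control on the first. We construct $v'$ and bound each term in Lemma \ref{transfer}. We shall use that, by orthogonality of martingale increments,
\begin{equation}\label{tele}
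\int_0^{T-s}\|\E_{t+s}\zeta-\E_t\zeta\|^2dt\leqslant s\|\zeta\|^2,\qquad0<s<T.
\end{equation}

{\it Step 1: the filtrations interlace.} The event $\Omega_\eps=\{\sup_{t\leqslant T}|L_t-t|<\eps\}$ satisfies $\PP(\Omega_\eps^c)\leqslant\eps^2$. Hence $\|\zeta1_{\Omega_\eps^c}\|\leqslant\delta\|\zeta\|_p$. For $t\in[\eps,T]$, let
\[
D_t=\{L_{t-\eps}<t\}\ \text{ if the first filtration is $\mathbb G$},\qquad
D_t=\{L_t>t-\eps\}\ \text{ if it is $\mathbb H$}.
\]
Then $D_t\supset\Omega_\eps$. By \eqref{filt}, if $\zeta$ is measurable at time $t-\eps$ for the first filtration, then $\zeta1_{D_t}$ is measurable at time $t$ for the second. Applying this in both orders, we obtain
\begin{equation}\label{interlace}
\|(I-\E'_t)\E_{t-\eps}\zeta\|\leqslant\delta\|\zeta\|_p,\qquad
\|(I-\E_t)\E'_{t-\eps}\zeta\|\leqslant\delta\|\zeta\|_p.
\end{equation}

{\it Step 2: the terms $[\xi]$ and $[\chi]$.} Let $\zeta$ be $\xi$ or $\chi$. At time $0$ we have $\E_0=\E'_0$. Since $\E[A_T-A_{T-\eps}]\leqslant\eps+2\varrho\leqslant3\eps$, estimates \eqref{Lp}, \eqref{layer} and \eqref{interlace} give
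\begin{equation}\label{terminal}
\|\zeta-\E'_T\zeta\|\leqslant\|\zeta-\E_{T-\eps}\zeta\|+\delta\|\zeta\|_p\leqslant C\sqrt\delta.
\end{equation}
For $t\in[\eps,T-\eps]$, write $\zeta=\zeta_1+\zeta_2+\zeta_3$ with $\zeta_1=\E_{t-\eps}\zeta$ and $\zeta_3=\zeta-\E_{t+\eps}\zeta$. By \eqref{interlace}, $\|(\E_t-\E'_t)\zeta_1\|\leqslant C\delta$. Next, $\E_t\zeta_3=0$ and
\[
\|\E'_t\zeta_3\|^2=\E\big[\zeta_3\,(I-\E_{t+\eps})\E'_t\zeta_3\big]\leqslant\delta\|\zeta_3\|\,\|\zeta_3\|_p\leqslant C\delta.
\]
By \eqref{tele}, the integral of $\|\zeta_2\|^2$ in $t$ is at most $C\eps$. The remaining times have Lebesgue measure $2\eps$. Therefore $[\zeta]^2\leqslant C\delta$.

{\it Step 3: the diffusion term.} Let $Z^\zeta$ be the integrand of $\zeta$ with respect to $(\mathbb H,B)$ on $[0,\infty)$. By Lemma \ref{timechange}, on either basis
\[
\Sigma\zeta=\sigma(0)B_{A_T}+\int_0^\infty\big(\sigma(Z^\zeta)-\sigma(0)\big)dB,
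\]
where $A_T$ is $L_T$ or $T$. Since $\|B_{L_T}-B_T\|^2=\E|L_T-T|\leqslant\varrho$, we get from \eqref{terminal}
\[
\|\Sigma'\E'_T\xi-\Sigma\xi\|\leqslant|\sigma(0)|\sqrt\varrho+K\|\E'_T\xi-\xi\|\leqslant C\sqrt\delta.
\]

{\it Step 4: the control.} Fix $u_0\in U$. Put $v'(t)=v(t-\eps)$ on $D_t$ for $t\geqslant\eps$, and $v'(t)=u_0$ otherwise. By Step 1, this is a control on the second basis. On $\Omega_\eps$, a shift of the integration variable and Assumption \ref{ass} give
\[
\Psi\leqslant C\sqrt\eps\,\Theta+C\int_0^{T-\eps}\big(|x(s+\eps)-x(s)|+|y(s+\eps)-y(s)|\big)ds.
\]
By \eqref{static} and \eqref{tele}, the right side has norm at most $C\sqrt\eps$. Outside $\Omega_\eps$ we use $\Psi\leqslant C\Theta$ and \eqref{Lp}. Thus $\|\Psi\|\leqslant C\sqrt\delta$, and Lemma \ref{transfer} gives $|J'(v')-J(v)|\leqslant C\sqrt\delta$.
\end{proof}

In setting (N) we have $\cR(\mathbb H,B)=\cR[S]$, so it remains to compare independent signals. The hypothesis of the next lemma is a form of the weak convergence of filtrations studied in \cite{CMS2001}.

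\begin{mylem}\label{weak}
Let the filtrations $\mathbb K,\mathbb K^1,\mathbb K^2,\dots$ be jointly independent of $B$. Suppose that $\E[\zeta|\cK^n_t]\to\E[\zeta|\cK_t]$ in $L^2$ for all $\zeta\in L^2(\cK_T)$ and $t\in[0,T]$. Then every point of $\cR(\mathbb F^B\vee\mathbb K,B)$ is a limit of points of $\cR(\mathbb F^B\vee\mathbb K^n,B)$.
\end{mylem}
\begin{proof}
Mark the objects of the $n$-th basis by $n$. Let $\beta\in L^2(\cF^B_T)$ have integrand $Z$, let $\zeta\in L^2(\cK_T)$, and put $\xi=\beta\zeta$. Then $\E^n_t\xi=\E[\beta|\cF^B_t]\,\E[\zeta|\cK^n_t]$. By the product rule, the integrand of $\E^n_T\xi$ equals $Z(t)\E[\zeta|\cK^n_t]$ for a.e.\ $t$. So $\E^n_t\xi\to\E_t\xi$ in $L^2$ for every $t$, and the integrand of $\E^n_T\xi$ tends to that of $\xi$ in $L^2(dt\,d\PP)$.

These maps are linear contractions, and the products $\beta\zeta$ are total. Hence both convergences hold for every $\xi\in L^2(\cF^B_T\vee\cK_T)$. For a fixed control $v$, the first three terms of $e$ in Lemma \ref{transfer} therefore tend to zero. For the third we use the It\^o isometry in the filtration $\cF^B_t\vee\cK_T\vee\cK^n_T$.

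Let $v^n(t)$ be the smallest point of $U$ nearest to a measurable version of $\E^n_tv(t)$. Then $|v^n(t)-v(t)|\leqslant2|\E^n_tv(t)-v(t)|$, so $v^n\to v$ in measure. By dominated convergence, the fourth term also tends to zero.
\end{proof}

\begin{mylem}\label{rich}
Let $Y^n$ be L\'evy processes such that, for each $s>0$, the mass of the largest atom of the law of $(Y^n_t)_{t\leqslant s}$ tends to zero. Then for any L\'evy process $Y$, every point of $\cR[Y]$ is a limit of points of $\cR[Y^n]$.
\end{mylem}
\begin{proof}
Fix $m$ and put $s=2^{-m}T$. Choose a function $q$ with finitely many values such that $\PP(|q(Y_s)-Y_s|>4^{-m})\leqslant4^{-m}$. A standard probability space whose atoms have mass at most $\alpha$ can be cut into pieces whose masses are within $\alpha$ of any prescribed finite probability vector: embed it in $[0,1]$ and cut at quantiles. So for large $n$, some function $F_n$ of the path $(Y^n_t)_{t\leqslant s}$ has a law within $4^{-m}$ of that of $q(Y_s)$ in total variation. We can then couple the two paths on $[0,s]$ so that
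\[
\PP(|F_n-Y_s|>4^{-m})\leqslant2\cdot4^{-m}.
\]

Let $m=m_n\to\infty$ slowly enough for this to be possible. Given $Y$, build $Y^n$ by using this coupling for the increments on each of the $2^m$ dyadic cells of $[0,T]$, independently over the cells. Do all this independently of $B$, and put $\mathbb K=\mathbb F^Y$ and $\mathbb K^n=\mathbb F^{Y^n}$.

Let $t$ be a dyadic point. Summing the errors over the cells shows that $Y_t$ is a limit in probability of $\cK^n_t$-measurable variables. For large $n$, the increments of $Y$ after $t$ are independent of $\cK^n_t$. Let $\zeta_1$ be a bounded continuous function of the values of $Y$ at finitely many dyadic points up to $t$, and let $\zeta_2$ be a bounded function of the increments on $[t,T]$. Then
\[
\E[\zeta_1\zeta_2|\cK^n_t]\to\zeta_1\E\zeta_2=\E[\zeta_1\zeta_2|\cK_t].
\]
Such products are total in $L^2(\cK_T)$, so the hypothesis of Lemma \ref{weak} holds at dyadic points.

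For general $t$, take dyadic points $t_1\leqslant t\leqslant t_2$. Then
\[
\|\E[\zeta|\cK^n_t]-\E[\zeta|\cK^n_{t_1}]\|\leqslant\|\E[\zeta|\cK^n_{t_2}]-\E[\zeta|\cK^n_{t_1}]\|\to\|\E[\zeta|\cK_{t_2}]-\E[\zeta|\cK_{t_1}]\|.
\]
In a L\'evy filtration, $t\mapsto\E[\zeta|\cK_t]$ is continuous in $L^2$. So the hypothesis holds for all $t$, and Lemma \ref{weak} applies.
\end{proof}

\begin{mylem}\label{signals}
i) $\cR_0\subset\cR[Y]\subset\cR_\infty$ for every L\'evy process $Y$.

ii) $\cR[S]=\cR_\lambda$ if $\lambda=\infty$ or $\nu$ has no atoms.

iii) If $\lambda\leqslant\lambda'<\infty$, then $\cR_\lambda\subset\cR_{\lambda'}$ and $d_H(\cR_\lambda,\cR_{\lambda'})\leqslant C(\lambda'-\lambda)^{1/2-1/p}$. For every finite $\nu$, $d_H(\cR[S],\cR_0)\leqslant C\lambda^{1/2-1/p}$.
\end{mylem}
\begin{proof}
Enlargement by an independent filtration preserves martingales, and hence solutions and their costs. This gives the first inclusion in i). The second is Lemma \ref{rich} with $Y^n=W$.

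For $\lambda=\infty$, assertion ii) follows from i) and Lemma \ref{rich} with $Y^n=S$ and $Y=W$. The case $\lambda=0$ is trivial. If $0<\lambda<\infty$ and $\nu$ is atomless, replace each jump $u$ of $S$ by $\nu(0,u]/\lambda$ and remove the drift. This yields a copy of $Y^\lambda$ with the same filtration.

For iii), write $Y^{\lambda'}=Y+Y'$, where $Y$ collects the jumps smaller than $\lambda/\lambda'$. The two parts are independent and $\cR[Y]=\cR_\lambda$, so $\cR_\lambda\subset\cR_{\lambda'}$. A control $v$ on the larger basis equals a.e.\ a $U$-valued predictable functional of $(B,Y,Y')$. Replacing $Y'$ by $0$ gives a control $v'$ on the smaller basis. It agrees with $v$ outside an event $D$ with $\PP(D)\leqslant(\lambda'-\lambda)T$. By \eqref{cont} and \eqref{Lp},
\[
|J(v')-J(v)|\leqslant C\|\Theta1_D\|\leqslant C(\lambda'-\lambda)^{1/2-1/p}.
\]
The last assertion follows in the same way, by deleting all jumps of $S$.
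\end{proof}

We can now state the main result of this section.

\begin{mythm}\label{main}
Let Assumption \ref{ass} hold. There are $C,\eta>0$, independent of the clock and the filtration, with the following properties.

i) In setting {\rm(N)}, if $\varrho\leqslant1$ and $\nu$ is infinite or atomless, then
\[
d_H(\cR(\mathbb G,X),\cR_\lambda)\leqslant C\varrho^\eta,\qquad\lambda=\nu(0,\infty).
\]

ii) Let $(\mathbb G^n,X^n)$ be sub-diffusions in setting {\rm(N)} with $\varrho_n\to0$ and $\nu_n(0,\infty)\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, assume that the $\nu_n$ are atomless. Then $d_H(\cR(\mathbb G^n,X^n),\cR_\lambda)\to0$. In particular, for $k=1$,
\[
V(\mathbb G^n,X^n)\to V_\lambda.
\]

iii) In setting {\rm(A)}, if $k=1$ and $\varrho\leqslant1$, then $|V(\mathbb G,X)-V_0|\leqslant C\varrho^\eta$ for every $\nu$.
\end{mythm}
\begin{proof}
Assertion i) follows from Proposition \ref{reduction} and Lemma \ref{signals} ii).

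For ii), it suffices by Proposition \ref{reduction} to show that $d_H(\cR[S^n],\cR_\lambda)\to0$. For $\lambda<\infty$, this is Lemma \ref{signals} ii) and iii). Let $\lambda=\infty$. Then $\cR[S^n]\subset\cR_\infty$, and Lemma \ref{rich} applies to $Y^n=S^n$ because $e^{-s\nu_n(0,\infty)}\to0$. So the $1$-Lipschitz functions $\mathrm{dist}(\cdot,\cR[S^n])$ tend to zero pointwise on the compact set $\cR_\infty$, and hence uniformly.

For iii), we must show that $V(\mathbb H,B)=V_0$. Brownian controls keep their cost in $\mathbb H$, so $V(\mathbb H,B)\leqslant V_0$. Let finite $\sigma$-fields $\cK^n$ increase to $\sigma(L_s:s\leqslant T)$, and regard them as constant filtrations. A control on $(\mathbb F^B\vee\cK^n,B)$ has the form $\sum_i1_{D_i}v_i$, where the $D_i$ are the atoms of $\cK^n$ and the $v_i$ are Brownian controls. By uniqueness, its solution is the corresponding mixture, so its cost is $\sum_i\PP(D_i)J(v_i)\geqslant V_0$. Lemma \ref{weak} gives $V(\mathbb H,B)\geqslant V_0$.
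\end{proof}

Assertion iii) remains true if the equation is solved in setting (A) but the controls must be $\mathbb F^X$-adapted, as in \cite{ZC-general}. The restriction can only raise the infimum, and Step 4 above turns a Brownian control into an $\mathbb F^X$-adapted one.

\section{Criterion for convergence to the Brownian problem}

In this section we decide when the extra signal matters. The answer depends on $\sigma$ only through
\[
c(\sigma):=\liminf_{|z|\to\infty}\frac{|\sigma(z)|}{|z|}.
\]
If $c(\sigma)=0$, a Brownian controller can imitate the orthogonal martingale by using a very large $z$ for a very short time.

\begin{mypro}\label{nogap}
Let Assumption \ref{ass} hold and $c(\sigma)=0$. Then $\cR_\infty=\cR_0$.
\end{mypro}
\begin{proof}
Let $v$ be a control on $(\mathbb G,B)$ with $\mathbb G=\mathbb F^B\vee\mathbb F^W$. We show that $J(v)\in\cR_0$. By \eqref{cont}, we may assume that $v$ is constant on each cell of a dyadic grid and measurable at its left endpoint.

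Fix $\eps>0$. By the representation theorem for $(B,W)$, there are a finer dyadic grid $(t_j)$ of mesh $s\leqslant\eps$, a number $M>0$, and $\cG_{t_j}$-measurable variables $z_j,w_j$ bounded by $M$, such that
\[
\xi^\eps:=\E\xi+\sum_j(z_j\Delta_jB+w_j\Delta_jW)\qquad\text{satisfies}\qquad\|\xi^\eps-\xi\|\leqslant\eps.
\]
Here $\Delta_j$ denotes the increment over $[t_j,t_{j+1}]$. Choose numbers $\ell_n$, all of one sign, with $M<|\ell_n|\to\infty$ and $\sigma(\ell_n)/\ell_n\to0$. Put $\rho=M^2/\ell_n^2$. Choose $\cG_{t_j}$-measurable signs $\iota_j\in\{-1,1\}$ with $\iota_jw_j\ell_n\geqslant0$.

Define a continuous process $B'$, starting at $0$, which on each cell runs first through $B$ and then through $W$. That is, for $u\in[0,s]$ and $t_j'=t_j+(1-\rho)s$,
\[
B'_{t_j+(1-\rho)u}-B'_{t_j}=\sqrt{1-\rho}\,(B_{t_j+u}-B_{t_j}),\qquad
B'_{t_j'+\rho u}-B'_{t_j'}=\iota_j\sqrt\rho\,(W_{t_j+u}-W_{t_j}).
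\]
Given $\cG_{t_j}$, these increments form a Brownian path of duration $s$. So $B'$ is a Brownian motion, and by induction $\cF^{B'}_{t_j}=\cG_{t_j}$ for all $j$.

Apply Lemma \ref{transfer} with the second basis $(\mathbb F^{B'},B')$ and $v'=v$, so that $\Psi=0$. For $t\in[t_j,t_{j+1}]$ we have $\E_t-\E'_t=(\E_t-\E'_t)(\E_{t_{j+1}}-\E_{t_j})$. Hence $[\zeta]^2\leqslant4\eps\|\zeta\|^2$ for all $\zeta\in L^2$.

The integrand of $\xi^\eps$ with respect to $B'$ is $z_j/\sqrt{1-\rho}$ on $(t_j,t_j']$ and $\iota_jw_j/\sqrt\rho$ on $(t_j',t_{j+1}]$. Therefore
\[
\Sigma'\xi^\eps=\sum_j\Big[\sqrt{1-\rho}\;\sigma\Big(\frac{z_j}{\sqrt{1-\rho}}\Big)\Delta_jB+\iota_j\sqrt\rho\;\sigma\Big(\frac{\iota_jw_j}{\sqrt\rho}\Big)\Delta_jW\Big].
\]
The number $\iota_jw_j/\sqrt\rho$ lies between $0$ and $\ell_n$. As $\sigma$ is monotone, the coefficient of $\Delta_jW$ is bounded by $M(|\sigma(0)|+|\sigma(\ell_n)|)/|\ell_n|$, which tends to zero. So $\Sigma'\xi^\eps\to\Sigma\xi^\eps$ in $L^2$, and $\limsup_n\|\Sigma'\xi-\Sigma\xi\|\leqslant2K\eps$. We conclude that $\mathrm{dist}(J(v),\cR_0)\leqslant C(\sqrt\eps+\eps)$ for every $\eps>0$.
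\end{proof}

\begin{mypro}\label{gap}
Let $\sigma$ be Lipschitz and non-increasing with $c(\sigma)>0$, and let $\lambda_0\in(0,\infty)$. There are data satisfying Assumption \ref{ass}, with this $\sigma$, $k=1$ and $U=\{-1,1\}$, such that $\min\cR[S]\leqslant V_0-1$ whenever $\nu(0,\infty)\geqslant\lambda_0$.
\end{mypro}
\begin{proof}
Let $\beta(t)=8T^{-2}(t-T/2)^+$, so that $\int_0^T\beta\,dt=1$. For $M>0$ to be chosen, take
\[
x_0=0,\quad b=M\beta(t)v,\quad f=g=0,\quad\phi(x)=x,\quad h(x)=-|x|,\quad\gamma(y)=|y|.
\]
The function $F(z)=z-\sigma(z)$ is an increasing bijection of $\R$; let $z_*$ be its zero. We have
\[
\theta:=\limsup_{|z|\to\infty}\frac{z}{F(z)}=\frac1{1+c(\sigma)}<1.
\]
With $X=B$, the terminal condition is equivalent to the first of the identities
\begin{equation}\label{gapsys}
M\int_0^T\beta v\,dt=y(0)+\int_0^TF(z)dB+N(T),\qquad x(T)=y(0)+\int_0^Tz\,dB+N(T),
\end{equation}
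and it implies the second. Put $\pi=1-e^{-\lambda_0T/4}$, and fix $\theta'$ with $\theta<\theta'<\pi+(1-\pi)\theta$. There is $C'$, independent of $M$, with $|z|\leqslant\theta'|F(z)|+C'$ for all $z$.

In the Brownian filtration $N=0$, and \eqref{gapsys} gives $\E\int_0^TF(z)^2dt\leqslant M^2$. Since $J(v)\geqslant-\|x(T)-y(0)\|$, we obtain
\begin{equation}\label{lower}
V_0\geqslant-\theta'M-C'\sqrt T.
\end{equation}

Now work in $\mathbb H=\mathbb F^B\vee\mathbb F^S$. The law of $(S_u)_{u\leqslant T/4}$ has an atomless part of mass at least $\pi$. So there are disjoint events $D_\pm\in\cF^S_{T/4}$, each of probability $\pi/2$; let $D_0$ be the complement of their union. Choose $|\ell_n|\to\infty$ with $\ell_n/F(\ell_n)\to\theta$, and put
\[
\tau_n=\inf\{t\geqslant T/4:|F(\ell_n)(B_t-B_{T/4})|=M\}\wedge(T/2).
\]
Take $y(0)=0$ and $N(t)=M\E_t[1_{D_+}-1_{D_-}]$. Let $z(t)=\ell_n$ on $D_0$ for $T/4<t\leqslant\tau_n$, and $z(t)=z_*$ otherwise.

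The right side of the first identity in \eqref{gapsys} is then $\cH_{T/2}$-measurable and bounded by $M$. It therefore equals the left side for a control that switches once from $1$ to $-1$, at an $\cH_{T/2}$-measurable time in $[T/2,T]$. For this control,
\[
x(T)=z_*B_T+M(1_{D_+}-1_{D_-})+1_{D_0}(\ell_n-z_*)(B_{\tau_n}-B_{T/4}).
\]
Since $\PP(\tau_n<T/2)\to1$, letting $n\to\infty$ gives
\[
\min\cR[S]\leqslant-\big(\pi+(1-\pi)\theta\big)M+|z_*|\sqrt T.
\]
Compare this with \eqref{lower} and take $M$ large. The choice does not depend on $S$.
\end{proof}

\begin{mythm}\label{criterion}
Let $\sigma$ be Lipschitz and non-increasing, and let $(\mathbb G^n,X^n)$ be sub-diffusions in setting {\rm(N)} with $\varrho_n\to0$. The following are equivalent.

i) $V(\mathbb G^n,X^n)\to V_0$ for all data that satisfy Assumption \ref{ass} with this $\sigma$ and $k=1$.

ii) $\nu_n(0,\infty)\to0$, or $\liminf_{|z|\to\infty}|\sigma(z)/z|=0$.
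\end{mythm}
\begin{proof}
By Proposition \ref{reduction}, $V(\mathbb G^n,X^n)-\min\cR[S^n]\to0$. If $\nu_n(0,\infty)\to0$, then i) follows from Lemma \ref{signals} iii). If $c(\sigma)=0$, then $\cR[S^n]=\cR_0$ by Lemma \ref{signals} i) and Proposition \ref{nogap}. If ii) fails, then $c(\sigma)>0$ and $\nu_n(0,\infty)\geqslant\lambda_0>0$ along a subsequence. The data of Proposition \ref{gap} then violate i).
\end{proof}

\section{Limit of the control problem with state constraints}

Consider a scalar cost $J$ and the constraints of \cite{HSZ2025},
\[
\E[G_1(x(T))]=0,\qquad\E[G_0(y(0))]=0,
\]
where $G_0,G_1$ are Lipschitz. We impose them with a tolerance $\eps>0$, and define
\[
V^\eps(\mathbb G,X)=\inf\big\{J(v):|\E G_1(x(T))|<\eps,\ |\E G_0(y(0))|<\eps\big\},
\]
with $\inf\emptyset=+\infty$. Let $V^\eps_\lambda$ be this quantity for the basis $(\mathbb F^B\vee\mathbb F^{Y^\lambda},B)$.

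\begin{mythm}\label{constraints}
Under the hypotheses of Theorem \ref{main} ii), $V^\eps(\mathbb G^n,X^n)\to V^\eps_\lambda$ for all but countably many $\eps>0$.
\end{mythm}
\begin{proof}
Apply Theorem \ref{main} with $k=3$ to the vector $(J,\E G_1(x(T)),\E G_0(y(0)))$, and let $r_n\to0$ be the Hausdorff distance. The constraints are open conditions, so each infimum may be taken over the corresponding set $\cR$. For $r_n<\eps$ we get
\[
V_\lambda^{\eps+r_n}-r_n\leqslant V^\eps(\mathbb G^n,X^n)\leqslant V_\lambda^{\eps-r_n}+r_n.
\]
Thus convergence holds at every continuity point of the monotone map $\eps\mapsto V^\eps_\lambda\in(-\infty,\infty]$.
\end{proof}

Even feasibility can differ from the Brownian case. Take $U=\{-1,1\}$, $x_0=0$, $b=v$, $f=0$, $\sigma(z)=-z$ and $\phi(x)=x$, and require
\[
y(0)=0,\qquad\E|x(T)|=3T/4.
\]
In the Brownian problem $2x(T)=y(0)+\int_0^Tv\,dt$, so these constraints cannot be met even with tolerance $T/6$. In setting (N) with $a=0$ and $\nu$ infinite, they can be met exactly. Choose $v$ deterministic with integral zero on $[0,T/4]$. Afterwards let $v=1_D-1_{D^c}$, where $D\in\cG_{T/4}$ is given by \eqref{coin}. By Lemma \ref{timechange} ii), the solution has $z=0$, so $x(T)=\pm3T/4$ and $y(0)=0$.

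\section{Applications to a cash management problem in bear markets}

We take a special case of the linear cash management dynamics of \cite[Section 5]{HSZ2025}:
\begin{equation}\label{cash}
\left\{\begin{aligned}
dx(t)&=-z(t)dX_t,\\
-dy(t)&=v(t)dt-z(t)dX_t-dN(t),\\
x(0)&=0,\quad y(T)=0,
\end{aligned}\right.
\end{equation}
with $U=\{-1,1\}$ and $a=0$. The agent withdraws or invests at unit rate. The utility $y(t)=\E_t\int_t^Tv\,ds$ is the expected net amount still to be withdrawn, and the cash position $x$ absorbs its market volatility. In place of the quadratic cost of \cite{HSZ2025} we use the non-convex cost
\begin{equation}\label{cashcost}
J(v)=\E\left[\int_0^T\big(T-t-|y(t)|+|x(t)|\big)dt+T|y(0)|\right].
\end{equation}
The term $T-t-|y(t)|$ is non-negative, and it vanishes exactly when the direction of all remaining payments is settled. So the agent wants to settle this direction early, keep the cash position steady, and start from a balanced plan.

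\begin{mythm}\label{explicit}
Let $\mu=\nu(0,\infty)/\kappa\in[0,\infty]$. In setting {\rm(N)}, the optimal cost of \eqref{cash}--\eqref{cashcost} is
\begin{equation}\label{formula}
V(\mathbb G,X)=\int_0^T\big(2(T-t)e^{-\mu t}-T\big)^+dt,
\end{equation}
which is $0$ for $\mu=\infty$. For $\mu<\infty$, let $\tau$ be the beginning of the first trap, and let $t_*\in(0,T/2]$ solve $2(T-t_*)e^{-\mu t_*}=T$. Then an optimal strategy is
\[
u(t)=1-2\cdot1_{\{t>t_*,\ \tau>t_*\}}.
\]
In setting {\rm(A)}, the optimal cost is $T^2/4$ for every subordinator.
\end{mythm}
\begin{proof}
For every control we have $|y(t)|\leqslant T-t$ and
\begin{equation}\label{cashid}
y(t)=y(0)-\int_0^tv\,ds-x(t)+N(t).
\end{equation}

Consider setting (N) with $\mu<\infty$. Then $\tau=\inf\{t:L_t<t/\kappa\}$ is a stopping time with $\PP(\tau>t)=e^{-\mu t}$. Fix $t$. On $\{\tau>t\}$ we have $L_t=t/\kappa$, and $S$ has no jump in $[0,t/\kappa]$. Since $\cG_t\subset\cH_{L_t}$, there is an $\cF^B_{t/\kappa}$-measurable $H$ with $|H|\leqslant1$ and $Hy(t)=|y(t)|$ on this event.

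The variable $N(t\wedge\tau)$ has mean zero and integrand zero. By Lemma \ref{timechange}, it is orthogonal to all $B$-integrals. As $H$ is a constant plus such an integral, $\E[HN(t\wedge\tau)]=0$. Multiply \eqref{cashid} at time $t\wedge\tau$ by $H$ and take expectations. Since $|x|$ is a submartingale,
\[
\begin{aligned}
\E[|y(t)|;\tau>t]&\leqslant|y(0)|+\E[t\wedge\tau]+\E|x(t)|+\E[T-\tau;\tau\leqslant t]\\
&=|y(0)|+\E|x(t)|+T-(T-t)e^{-\mu t}.
\end{aligned}
\]
Because $T-t-|y(t)|\geqslant0$, it follows that
\begin{equation}\label{pointwise}
\E\big[T-t-|y(t)|+|x(t)|+|y(0)|\big]\geqslant\big(2(T-t)e^{-\mu t}-T\big)^+.
\end{equation}
Integrating in $t$ gives the lower bound in \eqref{formula}.

For the strategy $u$, the variable $\int_0^Tu\,dt$ is $\sigma(S)$-measurable. So $z=0$ and $x=0$ by Lemma \ref{timechange} ii). For $t\geqslant t_*$ we have $|y(t)|=T-t$. For $t<t_*$,
\[
y(t)=T-t-2(T-t_*)e^{-\mu(t_*-t)}1_{\{\tau>t\}}=T-t-Te^{\mu t}1_{\{\tau>t\}}.
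\]
Thus $y(0)=0$, and equality holds in \eqref{pointwise} for every $t$. Hence $u$ is optimal.

Let $\mu=\infty$. Take $D\in\cG_\eps$ from \eqref{coin}. Let $v=1$ on $[0,\eps]$ and $v=1_D-1_{D^c}$ afterwards. Then $x=0$, $y(0)=\eps$, and $|y(t)|=T-t$ for $t\geqslant\eps$. So $0\leqslant V(\mathbb G,X)\leqslant2T\eps$ for every $\eps\in(0,T)$.

In setting (A), every square-integrable $\mathbb H$-martingale is its initial value plus a $B$-integral. So $N=0$ by Lemma \ref{timechange}. Then \eqref{cashid} gives $|y(t)|\leqslant|y(0)|+t+|x(t)|$, and \eqref{pointwise} holds with $\mu=0$. Hence $J(v)\geqslant T^2/4$. Equality holds for the deterministic strategy that switches from $1$ to $-1$ at time $T/2$.
\end{proof}

The lengths of the traps do not appear in \eqref{formula}. By Theorem \ref{main}, $V_\lambda$ is given here by \eqref{formula} with $\mu=\lambda$. It decreases strictly from $V_0=T^2/4$ to $V_\infty=0$, so the limits in Theorem \ref{main} ii) are all distinct. For the $\alpha$-stable clock in setting (N), the optimal cost is $0$ for every $\alpha<1$, whereas it is $T^2/4$ at $\alpha=1$.

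Whenever $\nu\neq0$, knowing the clock in advance strictly raises the optimal cost of this problem. This is possible because the state $y$ is itself a conditional expectation, so information changes the dynamics as well as the set of controls.

\section{Concluding remarks}

For scalar monotone fully coupled FBSDEs with diffusion coefficient $\sigma(z)$, we have studied the optimal control problem as the sub-diffusion tends to Brownian motion. The time spent in the traps disappears in the limit, but the information that they carry may remain. If the clock is revealed over time and $\sigma$ is strongly monotone, the Brownian optimal cost is recovered for all data only when the rate of the traps tends to zero. It is not enough that $\nu_n=\nu/n$ with $\nu$ infinite, or that the stable index tends to one.

Several questions remain. We do not claim that the exponent $\eta$ is sharp. For L\'evy measures with atoms and a finite positive limiting mass, Proposition \ref{reduction} still reduces the problem to $\cR[S]$, but we have not classified the limits. Theorem \ref{constraints} does not cover exact constraints. Multi-dimensional systems, and diffusion coefficients that depend on the state or the control, are also outside our results.

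\end{document}
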